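# Longest Average Inter-sampling Time for Self-triggered Stabilization with Independently Quantized Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order in the number $N$ of quantization levels, how rarely an unstable, noise-free, discrete-time linear system can be sampled and still be stabilized. The plant has $m$ inputs, which are held between samples, and $p$ scalar sensors, which sample simultaneously and quantize independently. Sampling times are computed from the quantized data. Let $\alpha_1\ge\alpha_2\ge\cdots$ be the logarithms of the moduli of the unstable eigenvalues. Suppose that the quantizers are uniform and centered at the origin, and that their common range bounds the state. Then, for almost every plant, the longest average inter-sampling time is $(\log N)/H+O(\log\log N)$, where

$$H=\alpha_1+(\alpha_{p+1}+\alpha_{2p+1}+\cdots)+(\alpha_{m+1}+\alpha_{2m+1}+\cdots).$$

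If the thresholds may be placed freely, the same holds without the last sum. Up to the error term, both limits are attained with a constant sampling period.

**Index Terms.** Data-rate limitations, networked control systems, quantized control, self-triggered control.

## I. Introduction

This note asks how long the sensors of a quantized self-triggered control system can be left idle. In the architecture of Wakaiki [1], each sensor quantizes its own measurements with $N$ levels per coordinate. The quantization interval is centered at the origin, and its half-width is a common bound of the state. A central mechanism computes the next sampling time from the quantized data, and the input is held until then. The example in [1] shows that a larger $N$ buys longer inter-sampling times. We find the best possible rate of this exchange.

Quantizers with an adjustable range go back to [2], [3]. With unrestricted encoders, the least data rate for stabilization is the topological entropy $\sum_i\alpha_i$ [4], [5]; versions for several sensors are given in [6], [7]. Sufficient conditions for output quantizers centered at a state estimate appear in [8], [9], and sensors that quantize their innovations separately are analyzed in [10]. In a static setting, it is known that parallel scalar quantizers may create far fewer cells than they have index combinations [11].

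The design of [1] has been extended to quantized outputs [12] and to contracting nonlinear systems [13]. These studies give sufficient conditions for particular mechanisms. Without quantization, the average inter-sampling time for a given gain is nearly maximized in [14], and evenly spaced sampling is shown in [15] to be optimal among periodic schedules of the same integer average for $h_2$ and $h_\infty$ costs. We know of no matching converse for the architecture of [1].

Our results hold for almost every noise-free plant and all large $N$, with the same $N$ and the same sampling times at all sensors. They are as follows.

- With the quantizers of [1], the longest average inter-sampling time is $(\log N)/H+O(\log\log N)$, with $H$ as in the abstract. For full state measurements, $H=\alpha_1+\alpha_{m+1}+\alpha_{2m+1}+\cdots$. Unlike the entropy, this depends on the number of inputs.
- With arbitrary thresholds, $H$ is replaced by $\alpha_1+\alpha_{p+1}+\alpha_{2p+1}+\cdots$. This is a data-rate theorem for $p$ simultaneously sampled threshold quantizers. It reduces to the entropy for $p=1$.
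- The converses cover nonlinear controllers with memory and all triggering rules with bounded inter-sampling times. They hold even on average over the initial state. Since a constant period attains the limits, self-triggering brings no gain at leading order.

The converse presents two difficulties. First, the entropy bound comes from the volume of the uncertainty set, whereas our bound depends on its shape. Informally, a sample cuts the $p$ longest axes of this set down to $1/N$ of the longest one, so that the product of axes $1,p+1,2p+1,\dots$ falls by at most a factor $N$. We make this precise with a sorted list of numbers attached to each trajectory. Second, the future sampling times and ranges depend on the state. We show that this freedom is worth only $O(\log\log N)$ per sample on average.

Section II describes the system, Section III proves the limits, and Section IV evaluates them in an example. Section V concludes.

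*Notation.* We write $\|\cdot\|$ for the maximum norm and the matrix norm it induces, $C_a$ for the $a$th row of $C$, and $\log$ for the natural logarithm. The letter $c$ denotes a constant $\ge1$ that depends only on $(A,B,C)$ and may change between occurrences.

## II. Networked control system

### A. Plant and controller

Consider

$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\qquad u(k)=u_\ell\quad(k_\ell\le k<k_{\ell+1}),$$

where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, $y(k)\in\mathbb R^p$, and $k_0=0$. Set $\tau_\ell:=k_{\ell+1}-k_\ell$. The outputs are scaled so that $\|C\|\le1$, and the initial state lies in a known cube $\|x(0)\|\le E_0$.

Suppose that $A$ has no eigenvalue on the unit circle and has $d\ge1$ simple eigenvalues outside it, ordered so that $|\lambda_1|\ge\dots\ge|\lambda_d|>1$. Put $\alpha_i:=\log|\lambda_i|$ and $\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Take complex matrices $V,W$ with $AV=V\Lambda$, $WA=\Lambda W$, and $WV=I_d$, and define

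$$z:=Wx,\qquad \hat B:=(\Lambda-I)^{-1}WB,\qquad \hat C:=CV.$$

Because the input is held, the times $r_j=k_{\ell+j}-k_\ell$ satisfy

$$\Lambda^{-r_s}z(k_{\ell+s})=z(k_\ell)+\sum_{j=0}^{s-1}(\Lambda^{-r_j}-\Lambda^{-r_{j+1}})\hat Bu_{\ell+j}.\tag{1}$$

Let $\zeta$ be the list of the $\lambda_i$ and the entries of $\hat B$ and $\hat C$. For a nonzero Laurent polynomial $f$, let $\langle f\rangle$ be the largest modulus at $\zeta$ of a monomial occurring in $f$, coefficients being ignored. Our assumption excludes near-cancellations.

**Assumption 2.1.** The spectrum of $A$ is as above, and $V,W$ can be chosen so that $\zeta$ has nonzero entries and the following holds. For every $K\in\mathbb N$ there is $\kappa>0$ such that

$$|f(\zeta)|\ge T^{-\kappa}\langle f\rangle\tag{2}$$

for every integer $T\ge2$ and every nonzero Laurent polynomial $f$ with exponents in $[-T,T]$ and integer coefficients whose moduli sum to at most $K$.

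**Lemma 2.2.** *For every $C$ of rank $p$, including $C=I_n$, Assumption 2.1 holds for Lebesgue-almost every $(A,B)$ such that $A$ has spectral radius greater than one.*

The proof is in the Appendix. An explicit class of plants is treated in Remark 3.7.

### B. Encoding and self-triggering strategies

At time $k_\ell$, sensor $a$ compares $y_a(k_\ell)$ with $N-1$ thresholds. It transmits the number of thresholds not exceeding $y_a(k_\ell)$, called its index.

**Definition 2.3.** A *threshold strategy* consists of a number $\tau_{\max}\in\mathbb N$, thresholds for time $0$, and arbitrary maps that determine the following from all indices received up to time $k_\ell$:

- the input $u_\ell$;
- the inter-sampling time $\tau_\ell\in\{1,\dots,\tau_{\max}\}$;
- the thresholds of every sensor at time $k_{\ell+1}$.

It is a *zooming strategy* if the thresholds at $k_\ell$ divide an interval $[-E_\ell,E_\ell]$ into $N$ equal parts, where $E_\ell>0$ is determined by the earlier indices and $\|x(k_\ell)\|\le E_\ell$ for every $\ell$ and every initial state in the cube.

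A strategy is *stabilizing* if there are $\Omega\ge1$ and $\omega\in(0,1)$ such that $\|x(k)\|\le\Omega E_0\omega^k$ for all $k$ and all initial states in the cube.

The scheme of [1] is a zooming strategy with $C=I_n$; a vector sensor there acts as several scalar sensors here.

### C. Average inter-sampling time

Define

$$T_{\rm z}(N):=\sup\ \inf_{\|x(0)\|\le E_0}\ \liminf_{L\to\infty}\frac{k_L}{L},$$

where the supremum is over stabilizing zooming strategies. Define $T_{\rm th}(N)$ in the same way with threshold strategies. Let $\nu:=\lceil d/p\rceil-1$ and $\mu:=\lceil d/m\rceil-1$, and set

$$g_s:=\alpha_{sp+1},\qquad h_s:=\alpha_{sm+1},\qquad H_{\rm th}:=\sum_{s=0}^{\nu}g_s,\qquad H_{\rm z}:=H_{\rm th}+\sum_{s=1}^{\mu}h_s.$$

## III. Limits of quantized self-triggered stabilization

We first estimate certain determinants. These estimates yield a periodic strategy and a lower bound on the uncertainty left by any strategy. Theorem 3.6 combines the two. Assumption 2.1 is in force throughout the lemmas.

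### A. Estimates of determinants

An *output determinant* is formed from rows of matrices $\hat C\Lambda^{-t}$, $t\in\mathbb N_0$, restricted to a set of modes. Such a row has *age* $t$, and the pairs (sensor, age) must be distinct. An *input determinant* is formed likewise from columns of matrices $(\Lambda^{-r}-\Lambda^{-r'})\hat B$ with $0\le r<r'$. Such a column has age $r$, and the pairs (input, age) must be distinct.

For such a determinant $f$, pair the exponents $\alpha_i$ of its modes in decreasing order with its ages in increasing order. Let $\Sigma$ be the sum of the products. Then

$$|f(\zeta)|\le ce^{-\Sigma},\qquad \langle f\rangle\ge e^{-\Sigma}/c.\tag{3}$$

The first inequality follows from the Leibniz formula and the rearrangement inequality. It remains true if one row or column is replaced by a row or column of $\Lambda^{-t}$, with age $t$.

For the second inequality, observe that a Leibniz term of an output determinant records the pair (sensor, age) assigned to each mode. Hence distinct permutations give distinct monomials, and the one attaining $\Sigma$ is not cancelled. For an input determinant, the same argument applies to the terms of highest total degree in the $\lambda_i$, which are obtained by deleting every $\Lambda^{-r'}$.

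For $\tau\ge2$, let $G:=(I-\Lambda^{-\tau})\hat B$. Let $\mathcal O_\tau$ consist of the first $d$ rows of the stack of $\hat C\Lambda^{-\tau},\hat C\Lambda^{-2\tau},\dots$. Let $\mathcal R_\tau$ consist of the first $d$ columns of $[G,\ \Lambda^{-\tau}G,\dots]$.

**Lemma 3.1.** *These matrices are invertible, and*

$$\|\mathcal O_\tau^{-1}\|\le\tau^ce^{H_{\rm th}\tau},\qquad \|\mathcal R_\tau^{-1}\|\le\tau^ce^{(H_{\rm z}-H_{\rm th})\tau}.$$

*Proof.* Let $t_1\le\dots\le t_d$ be the ages. By (2) and (3), the determinant has modulus at least $\tau^{-c}\exp(-\sum_i\alpha_it_i)$. By (3), every cofactor has modulus at most $c\exp(-\sum_{i\ge2}\alpha_it_{i-1})$. The inverse therefore has norm at most

$$\tau^c\exp\Big(\alpha_1t_1+\sum_{i\ge2}\alpha_i(t_i-t_{i-1})\Big).$$

Substitute $t_i=\tau\lceil i/p\rceil$ for $\mathcal O_\tau$ and $t_i=\tau(\lceil i/m\rceil-1)$ for $\mathcal R_\tau$. ∎

The next lemma provides a direction that several past samples cannot see, and a functional that several future inputs cannot affect.

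**Lemma 3.2.** *Let $0\le s\le\nu$ and $0\le s'\le\mu$, and take integers $0=t_0<\dots<t_s$ and $0=r_0<\dots<r_{s'}$. Let $\varphi$ be the continuous function with $\varphi(0)=0$ and slope $g_j$ on $[t_j,t_{j+1})$, where $t_{s+1}=\infty$. There are a vector $\xi\in\mathbb C^d$, depending only on the $t_j$, and a row vector $w$, depending only on the $r_j$, with the following properties.*

*(a) $\hat C\Lambda^{-t_j}\xi=0$ for $1\le j\le s$, and $\|\Lambda^{-t}\xi\|\le ce^{-\varphi(t)}$ for $t\in\mathbb N_0$.*

*(b) $w(\Lambda^{-r_j}-\Lambda^{-r_{j+1}})\hat B=0$ for $0\le j<s'$, and*

$$\|w\Lambda^{-r_{s'}}\|\le c\exp\Big(-\sum_{j=1}^{s'}h_j(r_j-r_{j-1})\Big).$$

*(c) The number $w\xi$ and every entry of $\hat C\xi$ have modulus at least $(2+t_s+r_{s'})^{-c}$.*

*Proof.* Put $G_j:=(\Lambda^{-r_j}-\Lambda^{-r_{j+1}})\hat B$ and

$$\sigma:=\sum_{j=1}^{s}t_j(\alpha_{(j-1)p+2}+\dots+\alpha_{jp+1}),\qquad \sigma':=\sum_{j=0}^{s'-1}r_j(\alpha_{jm+2}+\dots+\alpha_{(j+1)m+1}).$$

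Define $\xi$ and $w$ by requiring, for all rows $b$ and columns $b'$,

$$b\xi=e^{\sigma}\det\begin{bmatrix}b\\ \hat C\Lambda^{-t_1}\\ \vdots\\ \hat C\Lambda^{-t_s}\end{bmatrix},\qquad wb'=e^{\sigma'}\det[\,b',\ G_0,\dots,G_{s'-1}\,].$$

Here the matrices are restricted to the first $sp+1$ and the first $s'm+1$ modes, respectively. The equalities in (a) and (b) hold because of repeated rows or columns.

If $b$ is a row of $\Lambda^{-t}$ with $t_j\le t<t_{j+1}$, its age is paired with $\alpha_{jp+1}$, and

$$\Sigma-\sigma=\sum_{i=1}^{j}t_i(g_{i-1}-g_i)+tg_j=\varphi(t).$$

If $b'$ is a column of $\Lambda^{-r_{s'}}$, then similarly $\Sigma-\sigma'=\sum_{j=1}^{s'}h_j(r_j-r_{j-1})$. Thus (3) gives the inequalities in (a) and (b).

If $b$ is a row of $\hat C$, we have an output determinant with $\Sigma=\sigma$. So (2) and (3) give the bound on $\hat C\xi$.

Finally, regard $e^{-\sigma-\sigma'}w\xi=e^{-\sigma-\sigma'}\sum_iw_i\xi_i$ as a Laurent polynomial $f$. Every monomial from a term with $i\ge2$ contains an entry of the first row of $\hat B$, and no monomial from the term $i=1$ does. The latter term is a product $f_1f_2$ of an output determinant with $\Sigma=\sigma$ and an input determinant with $\Sigma=\sigma'$.

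We have $\langle f_1f_2\rangle=\langle f_1\rangle\langle f_2\rangle$. Indeed, the terms of largest monomial modulus in $f_1$ and $f_2$ form two nonzero polynomials, whose product is nonzero. Hence $\langle f\rangle\ge e^{-\sigma-\sigma'}/c$, and (2) completes the proof. ∎

### B. Design of a periodic strategy

We combine a finite-window estimator, of the kind used in [8], [9], with deadbeat inputs.

**Lemma 3.3.** *There is $c_1>0$ such that the following holds for all sufficiently large $\tau$. If $N\ge\tau^{c_1}e^{H_{\rm z}\tau}$, there is a stabilizing zooming strategy with $\tau_\ell\equiv\tau$. If $N\ge\tau^{c_1}e^{H_{\rm th}\tau}$, there is a stabilizing threshold strategy with $\tau_\ell\equiv\tau$.*

*Proof.* Let $\Pi:=I-VW$ be the stable spectral projection, and take $\tau$ so large that $\|A^\tau\Pi\|\le1/4$. Set $\epsilon_\ell:=2^{-\ell}E_0$. At each time $k_\ell=\ell\tau$ with $\ell\ge1$, every sensor divides an interval of half-width $N\epsilon_\ell$ into $N$ equal parts. The centers of these intervals are specified at the end of the proof. Let $q_\ell$ be the vector of midpoints of the reported parts.

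Let $\bar x$ be the response to the inputs from the zero initial state, which the controller can compute. Put $\bar q_\ell:=q_\ell-C\bar x(k_\ell)$ for $\ell\ge1$, and $\bar q_\ell:=0$ for $\ell\le0$. Suppose that the outputs at $k_1,\dots,k_\ell$ lie in their intervals. Then

$$\|\bar q_j-\hat C\Lambda^{j\tau}z(0)\|\le c\epsilon_j\qquad(j\le\ell).$$

Define $\theta_j$ by applying $\mathcal O_\tau^{-1}$ to the first $d$ entries of the stack of $\bar q_j,\bar q_{j-1},\dots$. Define also $\eta_j:=\Lambda^{-\tau}\theta_j-\theta_{j-1}$. Both vanish for $j\le0$. By Lemma 3.1,

$$\|\theta_j-\Lambda^{(j+1)\tau}z(0)\|+\|\eta_j\|\le\tau^ce^{H_{\rm th}\tau}\epsilon_j\qquad(j\le\ell).\tag{4}$$

Pad $-\mathcal R_\tau^{-1}\eta_j$ with zeros and split it into $m$-vectors $u_{j,0},\dots,u_{j,\mu}$. Then

$$\eta_j+\sum_{i=0}^{\mu}\Lambda^{-i\tau}Gu_{j,i}=0,\qquad \|u_{j,i}\|\le\tau^ce^{H_{\rm z}\tau}\epsilon_j.$$

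Apply the input $u_\ell:=\sum_{i=0}^{\mu}u_{\ell-i,i}$. It is real: the $d$-dimensional real space $W\mathbb R^n$ is invariant under $\Lambda$, is mapped onto $\mathbb R^d$ by $\mathcal O_\tau$, and equals $\mathcal R_\tau\mathbb R^d$.

We have $\theta_\ell=\sum_{j\le\ell}\Lambda^{(\ell+1-j)\tau}\eta_j$ and $W\bar x(k_{\ell+1})=\sum_{j\le\ell}\Lambda^{(\ell+1-j)\tau}Gu_j$. Therefore

$$\theta_\ell+W\bar x(k_{\ell+1})=-\sum_{j\le\ell}\ \sum_{\ell-j<i\le\mu}\Lambda^{(\ell+1-j-i)\tau}Gu_{j,i}.$$

The right side has at most $\mu^2$ terms, all with nonpositive powers of $\Lambda$. Together with (4), this bounds $z(k_{\ell+1})$. The stable part satisfies $\|\Pi x(k_{j+1})\|\le\|\Pi x(k_j)\|/4+c\|u_j\|$. Hence

$$\|x(k_{\ell+1})\|\le\tau^{c_1}e^{H_{\rm z}\tau}\epsilon_{\ell+1},\tag{5}$$

with $c_1$ independent of $\ell$ and $\tau$. After enlarging $c_1$, (4) also gives

$$\|y(k_{\ell+1})-C\bar x(k_{\ell+1})-\hat C\theta_\ell\|\le\tau^{c_1}e^{H_{\rm th}\tau}\epsilon_{\ell+1}.\tag{6}$$

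For the zooming strategy, center the intervals at the origin, so that $E_\ell=N\epsilon_\ell$ for $\ell\ge1$. For the threshold strategy, center them at $C\bar x(k_{\ell+1})+\hat C\theta_\ell$ at time $k_{\ell+1}$. By (5) and (6), respectively, the next output lies in its interval. Induction from $\ell=0$ gives (5) for all $\ell$. Since $\tau$ is fixed and the inputs decay like $2^{-\ell}$, the strategy is stabilizing. ∎

### C. Uncertainty left by an arbitrary strategy

Fix $N\ge3$ and a threshold strategy under which $\|x(k)\|\le X$ for all $k$ and all initial states in the cube. Draw $x(0)$ uniformly from the cube. With $k_j:=0$ for $j<0$, set

$$R:=\log N,\qquad M:=\lceil R\rceil,\qquad \Theta_\ell:=2+k_{\ell+\mu}-k_{\ell-M}.$$

Let $P_\ell$ be the set of initial states that produce the same indices as $x(0)$ at the first $\ell$ samples. On $P_\ell$, the time $k_\ell$, the thresholds at $k_\ell$, and the vector $x(k_\ell)-A^{k_\ell}x(0)$ are constant. By induction, $P_\ell$ is convex. Conditionally on $P_\ell$, the initial state is uniform on it.

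For a complex row vector $b$, let $\operatorname{osc}_\ell(b)$ be the diameter of the set of values of $bx(k_\ell)$ over $P_\ell$. Let $\varepsilon_\ell$ be the least distance from an output $y_a(k_\ell)$ to a threshold of its sensor. Let $\rho_{-1}$ be the logarithm of the distance from $x(0)$ to the boundary of the cube. These distances are almost surely positive, since $C_aA^k\ne0$.

We attach to the trajectory a list $v_\ell^0\ge\dots\ge v_\ell^\nu$, starting from $v_0^s:=\rho_{-1}$. Write

$$v_\ell:=v_\ell^0,\qquad \rho_\ell:=\min\{v_\ell,\log\varepsilon_\ell\},\qquad \delta_\ell:=v_\ell-\rho_\ell.$$

With $v_\ell^{\nu+1}:=-\infty$, update the list by

$$v_{\ell+1}^s:=\max\big\{\min\{v_\ell^s,\rho_\ell\},\ v_\ell^{s+1}\big\}+g_s\tau_\ell-D_\ell.\tag{7}$$

Here $D_\ell:=\max_{\ell-M<j\le\ell}\delta_j$ if $M$ divides $\ell+1$, and $D_\ell:=0$ otherwise. The correction $D_\ell$ will let us forget old samples.

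The maximum in (7) replaces the largest entry by $\rho_\ell$ and sorts the list. Since $g_s$ is nonincreasing, the new list is again ordered, and

$$\sum_sv_{\ell+1}^s=\sum_sv_\ell^s-\delta_\ell+H_{\rm th}\tau_\ell-(\nu+1)D_\ell,\tag{8}$$

$$v_{\ell+1}\ge\rho_\ell+\alpha_1\tau_\ell-D_\ell.\tag{9}$$

**Lemma 3.4.** *Let $b$ be a row of $C$, or let $b=wW$, where $w$ is given by Lemma 3.2 with $r_j=k_{\ell+j}-k_\ell$ and any $s'\le\mu$. Then, almost surely,*

$$\log\operatorname{osc}_\ell(b)\ge v_\ell-c\log\Theta_\ell.$$

*Proof.* We claim that for every $\ell$ and $s$ there is a set $J\subset\{j:M\lfloor\ell/M\rfloor\le j<\ell\}$ with $|J|\le\nu-s$ such that the function

$$\phi(k):=v_\ell^s-\int_k^{k_\ell}g_{\,s+|\{j\in J:\,k_j>t\}|}\,dt$$

satisfies

$$\phi(0)\le\rho_{-1},\qquad \phi(k_j)\le\rho_j\ \ (0\le j<\ell,\ j\notin J),\qquad \phi(k_j)\le v_j\ \ (j\in J).\tag{10}$$

For $\ell=0$, take $J=\emptyset$. For the induction step, first disregard $D_\ell$ and the lower limit on the elements of $J$. There are two cases.

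- If the maximum in (7) equals $v_\ell^{s+1}$, add $\ell$ to the set for $(\ell,s+1)$. The function is unchanged on $[0,k_\ell]$, and $\phi(k_\ell)=v_\ell^{s+1}\le v_\ell$.
- Otherwise, keep the set for $(\ell,s)$. The function is lowered on $[0,k_\ell]$ by a nonnegative constant, and $\phi(k_\ell)\le\rho_\ell$.

If $M$ divides $\ell+1$, subtracting $D_\ell$ gives $\phi(k_j)\le v_j-\delta_j=\rho_j$ for $j\in J$ as well. We then replace $J$ by the empty set. This can only lower $\phi$, because $g_s$ is nonincreasing. The claim follows.

Now take $s=0$, and apply Lemma 3.2 with the ages $k_\ell-k_j$, $j\in J$. Then $\phi(k)=v_\ell-\varphi(k_\ell-k)$. For a sufficiently large constant $c$, the vector

$$\Delta:=c^{-1}e^{v_\ell}V\Lambda^{-k_\ell}\xi$$

satisfies $\|A^k\Delta\|\le e^{\phi(k)}/2$ for $0\le k\le k_\ell$, and $CA^{k_j}\Delta=0$ for $j\in J$.

By (10), adding $\operatorname{Re}\Delta$ or $\operatorname{Im}\Delta$ to $x(0)$ keeps it in the cube. By induction over the samples, it also changes no index before $k_\ell$: each output is either unchanged or moved by less than $\varepsilon_j$. Both perturbed states thus lie in $P_\ell$, and

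$$2\operatorname{osc}_\ell(b)\ge|bA^{k_\ell}\Delta|=c^{-1}e^{v_\ell}|bV\xi|.$$

The ages are at most $k_\ell-k_{\ell-M}$, so Lemma 3.2(c) gives $|bV\xi|\ge\Theta_\ell^{-c}$. ∎

The next lemma bounds what a strategy can gain from a lucky position of the state and from adapting the future schedule.

**Lemma 3.5.** *There are random variables $Z_\ell\ge0$ with $\mathbb EZ_\ell\le c\,\mathbb E\log\Theta_\ell$ such that, almost surely,*

$$\delta_\ell\le R+Z_\ell,\qquad v_\ell\le\log X+Z_\ell.\tag{11}$$

*For a zooming strategy, they can be chosen so that also*

$$\rho_\ell\ge\min\{v_\ell,\ \log E_\ell-R\}-Z_\ell,\tag{12}$$

$$\log E_{\ell+s}\ge v_\ell+\sum_{j=1}^{s}h_j\tau_{\ell+j-1}-Z_\ell\qquad(0\le s\le\mu).\tag{13}$$

*Proof.* Consider a nonconstant real affine function of a uniform point in a convex body in $\mathbb R^n$, with range of length $\beta$. By the Brunn–Minkowski inequality [16], the $(n-1)$th root of its density is concave on the range; for $n=1$ the density is constant. Hence the density is unimodal and at most $n/\beta$. By unimodality, the sum of its values on any grid of spacing $\gamma$ is at most $2n/\beta+1/\gamma$.

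All probabilities below are conditional on $P_\ell$. Put $o:=\min_a\operatorname{osc}_\ell(C_a)$, and let $t\ge0$. A union bound over the thresholds gives

$$\mathbb P\{\varepsilon_\ell\le e^{-t}o/N\}\le2np\,e^{-t}.\tag{14}$$

For a zooming strategy, the spacing is $2E_\ell/N$, and the grid estimate gives

$$\mathbb P\{\varepsilon_\ell\le e^{-t}\min\{o,E_\ell/N\}\}\le p(4n+1)e^{-t}.\tag{15}$$

Next, fix a deterministic tuple $(r_j)$ and its vector $w$ from Lemma 3.2. The real or the imaginary part of $wz(k_\ell)$ has a range of length at least $\operatorname{osc}_\ell(wW)/2$. Thus $|wz(k_\ell)|\le\gamma\operatorname{osc}_\ell(wW)$ has probability at most $4n\gamma$. Summing over all tuples with $s'\le\mu$, we obtain

$$\mathbb P\Big\{|wz(k_\ell)|\le e^{-t}\operatorname{osc}_\ell(wW)\prod_{j=1}^{s'}(r_j-r_{j-1})^{-2}\ \text{ for some tuple}\Big\}\le ce^{-t}.\tag{16}$$

For each of (14)–(16) that applies, take the infimum of the $t\ge0$ for which the event fails. Its expectation is at most $c$. Let $Z_\ell$ be the sum of these variables and a sufficiently large constant multiple of $\log\Theta_\ell$. Lemma 3.4 and the bound $o\le2X$ then yield (11) and (12).

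For (13), use the tuple $r_j=k_{\ell+j}-k_\ell$, $j\le s$, that actually occurs. By (1) and Lemma 3.2(b),

$$|wz(k_\ell)|=|w\Lambda^{-r_s}z(k_{\ell+s})|\le cE_{\ell+s}\exp\Big(-\sum_{j=1}^sh_j\tau_{\ell+j-1}\Big).$$

Since (16) covers all tuples at once, it applies to this one. Together with Lemma 3.4 and $\prod_j(r_j-r_{j-1})^2\le\Theta_\ell^{2\mu}$, it bounds the left side from below by $ce^{v_\ell-Z_\ell}$. This proves (13). ∎

### D. Longest average inter-sampling time

**Theorem 3.6.** *Suppose that Assumption 2.1 holds. Then, as $N\to\infty$,*

$$T_{\rm z}(N)=\frac{\log N}{H_{\rm z}}+O(\log\log N),\qquad T_{\rm th}(N)=\frac{\log N}{H_{\rm th}}+O(\log\log N).$$

*More precisely, let $H=H_{\rm z}$ for zooming strategies and $H=H_{\rm th}$ for threshold strategies. There are $c_0$ and $N_0$, depending only on $(A,B,C)$, such that the following hold for $N\ge N_0$.*

*(a) Some stabilizing strategy has a constant period of at least $(\log N)/H-c_0\log\log N$.*

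*(b) Every strategy that keeps the state uniformly bounded satisfies, for $x(0)$ uniform on the cube,*

$$\limsup_{L\to\infty}\frac{\mathbb E\,k_L}{L}\le\frac{\log N}{H}+c_0\log\log N.$$

We make three comments before the proof.

First, the sensors transmit $p\log N$ nats per sample. The least total data rate therefore tends to $pH_{\rm z}$ or $pH_{\rm th}$, and both are at least the entropy. The excess of $pH_{\rm th}$ over the entropy is the cost of simultaneous threshold quantization. The further excess $p(H_{\rm z}-H_{\rm th})$ is the cost of keeping the state within a range centered at the origin by means of held inputs. It vanishes exactly when $m\ge d$.

Second, the zooming strategy in (a) needs no feedback link to the sensors, since its sampling times and ranges are fixed in advance. Its controller is linear and dynamic. Its gains and its constants $\Omega,\omega$ depend on $N$.

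Third, suppose that the range is required to bound only $y(k_\ell)$ and not the state. The optimum then lies between $T_{\rm z}$ and $T_{\rm th}$. The theorem identifies it to leading order when $C=I_n$ or $m\ge d$.

*Proof of Theorem 3.6.* Part (a) is Lemma 3.3 with $\tau=\lfloor(\log N-(c_1+1)\log\log N)/H\rfloor$. By Fatou's lemma, (a) and (b) imply the two asymptotic formulas. It remains to prove (b).

Below, $\Gamma$ denotes an integrable random variable that may depend on the strategy but not on $L$. Set

$$Q_L:=\sum_{\ell=0}^{L+\mu}(1+Z_\ell).$$

By (11) and $M\ge R$, we have $\sum_{\ell\le L+\mu}D_\ell\le Q_L$. Sum (8) over $\ell<L$. The initial entries equal the integrable variable $\rho_{-1}$, and the final entries are bounded above by (11). Hence

$$H_{\rm th}k_L\le\sum_{\ell<L}\delta_\ell+cQ_L+\Gamma.\tag{17}$$

For a threshold strategy, (11) and (17) give

$$Hk_L\le RL+cQ_L+\Gamma\tag{18}$$

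with $H=H_{\rm th}$.

We next prove (18) with $H=H_{\rm z}$ for a zooming strategy. We claim that, for $0\le s\le\mu$,

$$\min\{v_{\ell+s},\ \log E_{\ell+s}-R\}\ge v_\ell-R+\sum_{j=1}^sh_j\tau_{\ell+j-1}-Z_\ell-\sum_{j=0}^{s-1}(Z_{\ell+j}+D_{\ell+j}).$$

The bound on $\log E_{\ell+s}-R$ follows from (13). The bound on $v_{\ell+s}$ is trivial for $s=0$. It passes from $s$ to $s+1$ by (12), (9), and $\alpha_1\ge h_{s+1}$.

Take $s=\mu$, apply (12) once more, and substitute $v_\ell=\rho_\ell+\delta_\ell$. This gives

$$\delta_\ell+\sum_{j=1}^{\mu}h_j\tau_{\ell+j-1}\le R+\rho_{\ell+\mu}-\rho_\ell+2\sum_{j=0}^{\mu}(Z_{\ell+j}+D_{\ell+j}).\tag{19}$$

Sum (19) over $\ell<L$. On the left, $\sum_{\ell<L}\tau_{\ell+j-1}\ge k_L-\mu\tau_{\max}$. On the right, the $\rho$ terms telescope to $\sum_{j<\mu}(\rho_{L+j}-\rho_j)$. Here $\rho_{L+j}\le\log X+Z_{L+j}$, and each $\rho_j$ with $j<\mu$ has an integrable lower bound by (9) and (11). Therefore

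$$\sum_{\ell<L}\delta_\ell+(H_{\rm z}-H_{\rm th})k_L\le RL+cQ_L+\Gamma.$$

Adding (17) proves (18) for zooming strategies.

Finally, let $\bar\tau:=\limsup_L\mathbb Ek_L/L\in[1,\tau_{\max}]$. Each $\tau_j$ occurs in at most $M+\mu$ of the variables $\Theta_\ell$. Lemma 3.5 and Jensen's inequality thus give

$$\limsup_{L\to\infty}\frac{\mathbb EQ_L}{L}\le c\log\big(2+(M+\mu)\bar\tau\big).$$

Taking expectations in (18), we obtain

$$H\bar\tau\le R+c\log\big(2+(M+\mu)\bar\tau\big).$$

This implies first that $\bar\tau\le cR$, and then that $H\bar\tau\le R+c\log R$ for large $N$. None of these constants depends on the strategy. ∎

**Remark 3.7.** Assumption 2.1 can be replaced by explicit conditions when $m=1$ and $C=I_n$. Suppose that $(A,B)$ is stabilizable, that the eigenvalues of modulus at least one are real, simple, and greater than one, and that the eigenvector of $\lambda_1$ has no zero entry. Then Theorem 3.6 holds with $H_{\rm z}=\sum_i\alpha_i$ and $H_{\rm th}=\alpha_1$.

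Indeed, the assumption was used only for $C_aA^k\ne0$ and for the lower bounds in Lemmas 3.1 and 3.2(c). Here $\nu=0$ and $\xi=(1,0,\dots,0)^\top$. Order the sensors so that the first $d$ rows of $V$ are independent. Then only the input determinants need an argument. Up to nonzero constants, they equal $\det[\chi_i^{r_j}]$, where the distinct positive nodes $\chi_i$ are $1$ and some of the $\lambda_i^{-1}$. This is a Vandermonde determinant times a Schur polynomial. The latter has nonnegative coefficients and contains $\prod_j\chi_{\pi(j)}^{r_j-j}$ for every permutation $\pi$ [17, Ch. I]. The modulus is therefore at least $e^{-\Sigma}/c$, as required.

**Remark 3.8.** Some plants must be excluded. Let $A=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ with $\lambda_1>\lambda_2>\lambda_3>1$, let $C=I_3$, and let $B$ have columns $(1,0,0)^\top$ and $(0,1,1)^\top$. The bounds of Lemma 3.1 hold by direct calculation for each of the two decoupled subsystems. Applying Lemma 3.3 to each of them achieves the exponent $\max\{\alpha_1,\alpha_2+\alpha_3\}$, which is less than $H_{\rm z}=\alpha_1+\alpha_3$. Thus a generic coupling of actuators and modes can be strictly worse than a decoupled one.

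## IV. Numerical example

Consider plants that satisfy Assumption 2.1 and have four unstable exponents close to $0.04$, $0.03$, $0.02$, and $0.01$. Their entropy is about $0.10$ nats per step. The table evaluates the limits of Theorem 3.6 in units of $0.01$. It is not a simulation at finite $N$.

| | $p=1$ | $p=2$ | $p=3$ | $p=4$ |
|---|---|---|---|---|
| $H_{\rm z}$, $m=1$ | 16 | 12 | 11 | 10 |
| $H_{\rm z}$, $m=2$ | 12 | 8 | 7 | 6 |
| $H_{\rm z}$, $m=3$ | 11 | 7 | 6 | 5 |
| $H_{\rm z}$ for $m=4$, and $H_{\rm th}$ | 10 | 6 | 5 | 4 |
| Total rate $pH_{\rm th}$ | 10 | 12 | 15 | 16 |

With four sensors and zooming quantizers, a second input lengthens the best inter-sampling time by a factor of about $10/6$. With one input, the same sensors need four times the entropy in total data rate. Adding sensors lengthens the inter-sampling time, but the last row shows that it raises the total rate even when the thresholds are free.

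## V. Conclusion

For almost every noise-free discrete-time linear plant, we have found the longest average inter-sampling time under independent quantization, up to an error $O(\log\log N)$. Simultaneous threshold sensors pay for every $p$th unstable exponent. If the range is centered at the origin and bounds the state, held inputs add every $m$th exponent after the first. A constant period is optimal at this order. Sensors with unequal numbers of levels, a prescribed decay rate, and a formula covering all exceptional plants remain open.

## Appendix: Proof of Lemma 2.2

The argument is a sublevel-set estimate followed by the Borel–Cantelli lemma, as is standard in metric Diophantine approximation.

Almost every $A$ has simple eigenvalues, none on the unit circle. Near such an $A$, choose eigenvalues and eigenvectors smoothly and compatibly with conjugation. Then $\zeta\in\mathbb C^D$, $D=d(1+m+p)$, is an invertible linear function of a vector $\pi\in\mathbb R^D$ of real and imaginary parts. The map $(A,B,C)\mapsto\pi$ is a submersion: $A$ moves the eigenvalues freely, and for fixed $A$ the map from $(B,C)$ to the remaining coordinates is linear and onto. Preimages of null sets under a submersion are null. We therefore first prove (2) for almost every $\pi$ in a fixed bounded cube and for fixed $K$.

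Multiplication by a monomial does not change $|f(\zeta)|/\langle f\rangle$. So we may assume that the exponents of $f$ lie in $[0,2T]$. There are $O(T^{DK})$ such polynomials, each of degree at most $2DT$.

Let $F$ be a partial derivative in $\pi$ of one of them, of order less than $K$. On a line parallel to the $i$th axis, either $F$ vanishes identically, or $|\partial_iF/F|$ is at most $2DT$ divided by the distance to the nearest complex root. Hence the set

$$\{\pi:\ |\partial_iF|>T^{DK+4}|F|\}$$

has measure $O(T^{-DK-2})$ in the cube. These measures are summable over $i$, $F$, and $T$. Consequently, for almost every $\pi$ and all large $T$, every derivative of order at most $K$ of every such $f$ has modulus at most $T^{K(DK+4)}|f(\zeta)|$. Up to a constant factor, the same holds for derivatives in $\zeta$.

Fix a monomial $\zeta^\beta$ of $f$. For each other monomial $\zeta^{\beta'}$ of $f$, choose $i$ with $\beta_i'\ne\beta_i$, and apply the operator $\zeta_i\,\partial/\partial\zeta_i-\beta_i'$. The product of these operators maps $f$ to a nonzero integer multiple of $\zeta^\beta$. It has order less than $K$ and coefficients $O(T^K)$. Thus

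$$|\zeta^\beta|\le O(T^{K(DK+5)})\,|f(\zeta)|,$$

which gives (2) for large $T$. The families of polynomials in Assumption 2.1 increase with $T$, so enlarging $\kappa$ covers all $T\ge2$. A countable union over $K$, cubes, and neighborhoods shows that the assumption holds for almost every unstable triple $(A,B,C)$.

By Fubini's theorem, there is a matrix $C_*$ of rank $p$ for which it holds for almost every unstable $(A,B)$. Any $C$ of rank $p$ equals $C_*S$ with $S$ invertible. The assumption is invariant under the change of coordinates $(A,B,C_*)\mapsto(S^{-1}AS,S^{-1}B,C_*S)$, and this change preserves null sets of pairs $(A,B)$. ∎
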